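\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,natbib,amsfonts,amsthm}
\usepackage[english]{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}_r}
\newcommand{\E}{\mathbb{E}}

\title{Threshold Stopping of Spectrally Negative Jump Diffusions:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Alvarez, Matom\"aki and Rakkolainen (arXiv version, 2013) on the optimality of a single threshold rule for spectrally negative jump diffusions. We show that it is false as stated, even for a linear payoff, constant volatility and exponential jumps. We then give a short proof of a corrected version. We keep their assumptions on the increasing harmonic function $\psi$ and on the shape of the payoff $g$, and drop their two alternative conditions on the jumps. If $g/\psi$ attains its maximum, the threshold rule is optimal from every state exactly when one explicit inequality holds on a bounded interval. The inequality holds whenever a state dependent, jump risk adjusted discount rate is nondecreasing. This is the case in the arithmetic and geometric L\'evy models.
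\end{abstract}

\thispagestyle{empty} \clearpage \setcounter{page}{1}

\section{Introduction}

The valuation of a perpetual American option, or of an irreversible investment opportunity, leads to an optimal stopping problem with an infinite horizon (see \citet{DP}). In applications one hopes that the solution is to wait until the underlying process first reaches a fixed level. Finding that level is then a matter of maximizing a function of one variable.

For continuous diffusions it is well understood when this happens. The question can be treated through the Martin representation of excessive functions (\citet{Sal}) or through generalized concavity (\citet{DK}). One can also maximize the ratio of the payoff $g$ to a positive harmonic function $\psi$ (\citet{BL}, \citet{CI}).

Jumps make the question harder, because the process can pass from deep inside the stopping region directly into the continuation region. One approach represents the value as an expected supremum (\citet{CST}). For spectrally negative processes it gives a threshold rule when $g-\psi g'/\psi'$ changes sign once and is nondecreasing thereafter (see Theorem 2.2 in \citet{LZ}, and Theorem 3.7 and Remark 3.10 in \citet{AM}). For L\'evy processes, \citet{LY} obtain one-sided solutions for increasing logconcave payoffs. \citet{EK} give necessary and sufficient optimality conditions for spectrally negative L\'evy processes, with examples in which the continuation region is disconnected.

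Our starting point is \citet{AMR}, henceforth AMR. Their main result, Theorem 4.1, allows state dependent coefficients. It asserts that a threshold rule is optimal under sign conditions for an associated continuous diffusion, combined with either of two conditions involving the jumps. All our references are to the arXiv version. We have not seen the text of the journal version and make no claim about it.

Our aim was to find a simpler proof of that theorem at full strength. This cannot be done, because \emph{the theorem is false as stated}. Theorem \ref{counter} gives a model which satisfies all its hypotheses, including both alternative conditions, and whose stopping region is disconnected.

What we prove instead is Theorem \ref{main}. It keeps the other hypotheses of AMR, stated below as (A1) and (A2), and supposes that $g/\psi$ attains its maximum. The maximum exists whenever the diffusion thresholds used by AMR do. The theorem shows that the threshold rule is always optimal from states below the threshold, and it gives a necessary and sufficient condition for optimality from all states. It also verifies this condition under an additional monotonicity assumption (A3). That assumption is automatic for additive noise with a nonincreasing drift, and for proportional noise with a nonincreasing percentage growth rate. In particular, the theorem of AMR is true for the two L\'evy models of their illustrations, and there neither alternative condition is needed.

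The proof is short because $\psi$ solves an \emph{ordinary} differential equation with a state dependent discount rate. Subtracting a suitable multiple of $\psi$ from the candidate value then fixes the sign of the nonlocal term. We do not solve any auxiliary stopping problem, sandwich the value, or approximate it by smooth functions. The associated diffusion and the Wronskian computation are taken from AMR, and the latter goes back to \citet{Sal}. Our discount rate is a state dependent version of the constant one in Section 7 of AMR.

The paper is arranged as follows. Section 2 gives the model, the original statement and a verification lemma. Section 3 introduces the adjusted discount rate, and section 4 proves the corrected theorem. Section 5 contains the counterexamples, and section 6 concludes.

\section{The Setup and the Original Statement}

Let $W$ be a Wiener process. Let $\tilde N$ be an independent compensated Poisson random measure with intensity $\lambda\,\mathfrak{m}(dz)\,dt$, where $\lambda>0$ and $\mathfrak m$ is a probability measure on $\mathcal S\subseteq\mathbb R$. On $\I=(a,b)$ we consider
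\[
dX_t=\alpha(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int_{\mathcal S}\gamma(X_{t-},z)\,\tilde N(dz,dt),
\]
where $\sigma>0$ and $a-x<\gamma(x,z)\le 0$. As in AMR, the equation is assumed to have a unique solution, which is strong Markov and does not reach $a$ or $b$ in finite time. We take $\alpha$, $\sigma$ and $x\mapsto\gamma(x,\cdot)\in L^1(\mathfrak m)$ to be continuous, as they are under the usual Lipschitz conditions.

Call a function \emph{piecewise smooth} if it is continuous, and is $C^2$ outside a finite set at which its first two derivatives have finite one-sided limits. Call a kink of $f$ at $x$ \emph{convex} if $f'(x+)\ge f'(x-)$, and \emph{concave} if $f'(x+)\le f'(x-)$. The payoff $g$ is nondecreasing and piecewise smooth with exceptional set $\N$. It has a single zero $x_0\in\I$. For $r>0$ the problem is
\[
V(x)=\sup_\tau\E_x\left[e^{-r\tau}g(X_\tau)\right],
\]
where $\tau$ runs over all stopping times and discounted quantities are zero on $\{\tau=\infty\}$. We write $\tau_y=\inf\{t\ge0:X_t\ge y\}$.

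Between jumps, $X$ moves as the diffusion with generator
\[
\A f=\tfrac12\sigma^2f''+\tilde\alpha f'=\frac1{m'}\Big(\frac{f'}{S'}\Big)',\qquad
\tilde\alpha(x)=\alpha(x)-\lambda\int_{\mathcal S}\gamma(x,z)\,\mathfrak m(dz).
\]
Here $S'=\exp(-\int 2\tilde\alpha/\sigma^2)$ and $m'=2/(\sigma^2S')$ are its scale and speed densities. Following AMR, we assume that $a$ and $b$ are natural boundaries for this diffusion. We denote by $\tilde\psi_\theta$ the positive increasing fundamental solution of $\A u=\theta u$. The generator of $X$ killed at rate $r$ is
\[
\G f=\A f-rf-\lambda(f-Pf),\qquad Pf(x)=\int_{\mathcal S}f(x+\gamma(x,z))\,\mathfrak m(dz).
\]
Since all jumps are downward,
\begin{equation}\label{mono}
\G f(y)\le \A f(y)-rf(y)\quad\text{if $f$ is nonnegative and nondecreasing on $(a,y]$}
\end{equation}
and $C^2$ near $y$. The hypotheses that we retain from AMR are the following.
\begin{description}
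\item[(A1)] The equation $\G\psi=0$ has a positive increasing solution $\psi\in C^2(\I)$.
\item[(A2)] For each $\theta\in[r,r+\lambda]$ there is $\hat x_\theta\in(x_0,b)$ such that $\A g-\theta g$ is positive on $(a,\hat x_\theta)\setminus\N$ and negative on $(\hat x_\theta,b)\setminus\N$. The kinks of $g$ are convex in $(x_0,\hat x_\theta)$ and concave in $(\hat x_\theta,b)$. The interval $\J=(\hat x_{r+\lambda},\hat x_r)$ contains no point of $\N$.
\end{description}

Put $h=g/\psi$. Given a global maximum point $x^\ast$ of $h$, define
\[
U(x)=\begin{cases}g(x),&x\ge x^\ast,\\ h(x^\ast)\psi(x),&x<x^\ast.\end{cases}
\]
Let $x_\theta^\ast$ denote the maximum point of $g/\tilde\psi_\theta$. Theorem 4.1 of AMR asserts that $\tau_{x^\ast}$ is optimal and that
\begin{equation}\label{rep}
V(x)=\psi(x)\sup_{y\ge x}\frac{g(y)}{\psi(y)}=U(x)\qquad\text{for all }x\in\I,
\end{equation}
provided that (A1), (A2) and at least one of the following conditions hold:
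\begin{itemize}
\item[(i)] for some $\hat x\in[\hat x_{r+\lambda},\hat x_r]$, the number $\G g(x)$ has the sign of $\hat x-x$ whenever $x\notin\N$;
\item[(ii)] $\mathfrak m\{z:x+\gamma(x,z)<x_0\}>0$ for every $x\in[x^\ast_{r+\lambda},x_r^\ast]$.
\end{itemize}

The stochastic calculus that we need is collected in one standard lemma. Part (B) is Lemma 2.1 of AMR. For parts (A) and (C) in the L\'evy case, compare Proposition 3.1 of \citet{EK}.

\begin{lemma}\label{ito}
Let $f$ be nonnegative, nondecreasing and piecewise smooth.
\begin{enumerate}
\item[(A)] If all kinks of $f$ are concave and $\G f\le0$ outside a finite set, then $\E_x[e^{-r\tau}f(X_\tau)]\le f(x)$ for every $x$ and every stopping time $\tau$.
\item[(B)] Under {\rm (A1)}, $\E_x[e^{-r\tau_y}]=\psi(x)/\psi(y)$ for $x\le y$.
\item[(C)] If $f$ is $C^2$ near $y$ and $\G f(y)>0$, then $\E_y[e^{-r\eta}f(X_\eta)]>f(y)$ for some bounded stopping time $\eta$.
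\end{enumerate}
\end{lemma}

\begin{proof}
For a continuous semimartingale $Y$, the It\^o--Tanaka and occupation times formulas (\citet{RY}, Theorem VI.1.5 and Corollary VI.1.6) give
\[
df(Y)=f'_-(Y)\,dY+\tfrac12f''(Y)\,d\langle Y\rangle+\tfrac12\sum_v\big(f'(v+)-f'(v-)\big)\,d\ell^v .
\]
Here $f'_-$ is the left derivative, and the local time $\ell^v$ is nondecreasing and grows only when $Y=v$. Apply this between the jumps of $X$, add the jumps, and compensate them. We obtain
\[
e^{-rt}f(X_t)=f(X_0)+M_t+\int_0^te^{-rs}\G f(X_s)\,ds+\tfrac12\sum_v\big(f'(v+)-f'(v-)\big)\int_0^te^{-rs}d\ell^v_s .
\]
The process $M$ is a local martingale, since the jumps of $f(X)$ are bounded by $f(X_{s-})$. Finite sets do not affect the $ds$-integral, since $\sigma>0$.

In case (A) the left side is therefore a nonnegative local supermartingale, and the claim follows from optional sampling and Fatou's lemma.

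For $f=\psi$ it is a local martingale, bounded by $\psi(y)$ up to $\tau_y$. It tends to zero on $\{\tau_y=\infty\}$, and otherwise $X_{\tau_y}=y$. This proves (B).

In case (C), $\G f$ is continuous near $y$ by bounded convergence. Choose a compact interval around $y$ near which $f$ is $C^2$ and $\G f>0$. Let $\eta$ be the minimum of $1$ and the exit time from this interval, so that $\eta>0$ a.s. Up to $\eta$ the local time terms vanish and $M$ is bounded. Taking expectations proves (C).
\end{proof}

\section{Adjusting the Discount Rate}

Throughout this section we assume (A1) and (A2). The equation $\G\psi=0$ can be read as
\begin{equation}\label{q}
\A\psi=q\psi,\qquad\text{where}\quad q=r+\lambda\Big(1-\frac{P\psi}{\psi}\Big)\in[r,r+\lambda].
\end{equation}
Thus $\psi$ is harmonic for the continuous diffusion discounted at the state dependent rate $q$. In particular $\psi'/S'$ is nonnegative and strictly increasing, so $\psi'>0$. We shall compare $q$ with the growth rate of the payoff between jumps,
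\[
\rho=\A g/g\qquad\text{on }(x_0,b)\setminus\N .
\]

\begin{lemma}\label{rho}
We have $\hat x_{r+\lambda}\le\hat x_r$. On $\J$ the function $\rho$ is strictly decreasing, with values in $(r,r+\lambda)$.
\end{lemma}

\begin{proof}
By (A2), $\rho>\theta$ to the left of $\hat x_\theta$ and $\rho<\theta$ to the right of it. Taking $\theta=r$ and $\theta=r+\lambda$ gives the ordering and the range. If $y\in\J$ and $\theta=\rho(y)$, then necessarily $\hat x_\theta=y$. Hence $\rho>\rho(y)$ to the left of $y$.
\end{proof}

The assumption that will replace (i) and (ii) is the following.
\begin{description}
\item[(A3)] The ratio $\rho/q$ is strictly decreasing on $\J$.
\end{description}
By Lemma \ref{rho}, \emph{{\rm (A3)} holds whenever $q$ is nondecreasing}, which is a property of the process and the discount rate alone. Our next lemma locates the maximum of $h$.

\begin{lemma}\label{shape}
Every global maximum point $x^\ast$ of $h$ satisfies $x^\ast\ge\hat x_{r+\lambda}$. If {\rm (A3)} holds, then $\rho<q$ on $(x^\ast,\hat x_r)$ and $h$ is strictly decreasing on $[x^\ast,b)$, so that $x^\ast$ is unique.
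\end{lemma}

\begin{proof}
Let $L=(g'\psi-g\psi')/S'$. By \eqref{q}, on $(x_0,b)\setminus\N$ we have
\begin{equation}\label{wronski}
h'=\frac{S'L}{\psi^2},\qquad L'=(\rho-q)\,g\psi m' .
\end{equation}
Moreover $L(x_0+)\ge0$, and each jump of $L$ has the sign of the corresponding jump of $g'$.

On $(x_0,\hat x_{r+\lambda})$ we have $\rho>r+\lambda\ge q$, and the kinks are convex. Hence $L>0$ there. As $h\le0$ on $(a,x_0]$, the first claim follows.

To the right of $\hat x_r$ we have $\rho<r\le q$. Under (A3) there is therefore $\bar x\in[\hat x_{r+\lambda},\hat x_r]$ such that $\rho>q$ on $(x_0,\bar x)$ and $\rho<q$ on $(\bar x,b)$, apart from finitely many points outside $\J$. By (A2) for $\theta=r$ and $\theta=r+\lambda$, the kinks are convex in the first interval and concave in the second. So $L$ is positive on $(x_0,\bar x)$ and strictly decreasing on $(\bar x,b)$. Thus $x^\ast\ge\bar x$. Maximality gives $L(x^\ast+)\le0$, whence $L<0$ on $(x^\ast,b)$.
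\end{proof}

The existence of a maximum needs a separate word. Lemma 3.4 of AMR deduces the existence of $x_\theta^\ast$ from the sign and kink conditions alone, but these do not suffice. Take $\A=d^2/dx^2$ on $\mathbb R$, $\theta=1$ and $g(x)=e^x-2e^{-2(x-1)^+}$. Then $\A g-g$ equals $2$ for $x<1$ and $-6e^{-2(x-1)}$ for $x>1$, yet $g(x)/e^x$ is strictly increasing. The following criteria are enough for our purposes.

\begin{lemma}\label{exist}
The function $h$ attains its maximum in each of the following cases:
\begin{enumerate}
\item[(A)] $g/\tilde\psi_r$ has a global maximum point $x_r^\ast$;
\item[(B)] $\limsup_{x\uparrow b}(\A g-qg)(x)<0$, which holds in particular if $\liminf_{x\uparrow b}q(x)>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(A) By \eqref{mono}, $\G\tilde\psi_r\le0$. Lemma \ref{ito} with $\tau=\tau_y$ gives $\tilde\psi_r(y)\psi(x)/\psi(y)\le\tilde\psi_r(x)$ for $x\le y$, so $\tilde\psi_r/\psi$ is nonincreasing. Hence $h\le h(x_r^\ast)$ on $[x_r^\ast,b)$, and the maximum of $h$ over $[x_0,x_r^\ast]$ is global.

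(B) Fix $x_1\in\I$. Since $\psi'/S'$ is positive and increasing, $\psi\ge c\,(S-S(x_1))$ on $(x_1,b)$ for some $c>0$. At a natural boundary, $\int_{x_1}^b(S(x)-S(x_1))m'(x)\,dx=\infty$ (\citet{KT}, Section 15.6). By \eqref{wronski}, $L(x)\to-\infty$ as $x\uparrow b$, so $h$ is eventually decreasing. For the last clause, note that $\A g-qg\le-(q-r)g(\hat x_r)$ on $(\hat x_r,b)\setminus\N$.
\end{proof}

\section{The Corrected Representation Theorem}

We can now determine exactly when \eqref{rep} holds.

\begin{theorem}\label{main}
Assume {\rm (A1)} and {\rm (A2)}, and suppose that $g/\psi$ attains its global maximum at $x^\ast$.
\begin{enumerate}
\item[(A)] On $(a,x^\ast]$ we have $V=U$, and $\tau_{x^\ast}$ is optimal from these states.
\item[(B)] The representation \eqref{rep} holds, and $\tau_{x^\ast}$ is optimal from every state, if and only if
\begin{equation}\label{crit}
\G U(y)\le0\qquad\text{whenever }x^\ast<y<\hat x_r .
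\end{equation}
At every $y$ where \eqref{crit} fails, $V(y)>g(y)$.
\item[(C)] If {\rm (A3)} holds, in particular if $q$ is nondecreasing on $\J$, then $x^\ast$ is unique and \eqref{crit} holds. Hence so does \eqref{rep}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{ito}(B), the rule $\tau_y$ has value $\psi(x)h(y)$ from $x\le y$. Thus $U$ is the value of $\tau_{x^\ast}$. Applying Lemma \ref{ito}(A) to the majorant $h(x^\ast)\psi$ of $g$, we get
\begin{equation}\label{chain}
g(x)\le U(x)\le\psi(x)\sup_{y\ge x}h(y)\le V(x)\le h(x^\ast)\psi(x).
\end{equation}
This proves (A).

(B) The function $U$ is positive, nondecreasing and piecewise smooth. Its kinks above $x^\ast$ are concave by (A2), because $x^\ast\ge\hat x_{r+\lambda}$. A kink at $x^\ast$ is concave because $U\le h(x^\ast)\psi$, with equality on $(a,x^\ast]$. On $(a,x^\ast)$ we have $\G U=0$, since the jumps are downward. Above $\max(x^\ast,\hat x_r)$ and outside $\N$, \eqref{mono} gives $\G U\le\A g-rg<0$. So under \eqref{crit}, Lemma \ref{ito}(A) yields $V\le U$, and \eqref{chain} gives \eqref{rep}.

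Conversely, suppose that \eqref{crit} fails at $y$. Then $y\in\J$, so $U$ is $C^2$ near $y$. Wait until the time $\eta$ of Lemma \ref{ito}(C), and then follow the threshold rule. By the strong Markov property,
\[
V(y)\ge\E_y[e^{-r\eta}U(X_\eta)]>U(y)=g(y).
\]

(C) Uniqueness is part of Lemma \ref{shape}. Fix $y\in(x^\ast,\hat x_r)$ and put
\[
c=\frac{\A g(y)}{\A\psi(y)},\qquad w=U-c\psi .
\]
By (A3) and Lemmas \ref{rho} and \ref{shape}, the ratio $\A g/\A\psi=(\rho/q)h$ is a product of positive decreasing functions on $(x^\ast,y]$, and it is smaller than $h(x^\ast)$ there. Hence
\[
c<h(x^\ast),\qquad \A w\ge0\ \text{ on }(x^\ast,y],\qquad \A w(y)=0 .
\]
On $(a,x^\ast]$ the function $w=(h(x^\ast)-c)\psi$ is positive and increasing. Since $x^\ast<\hat x_r$, (A2) and the maximality of $x^\ast$ give
\[
g'(x^\ast+)\ge g'(x^\ast-)\ge h(x^\ast)\psi'(x^\ast),
\]
so $w'(x^\ast+)\ge0$. On $(x^\ast,y]$ we have $(w'/S')'=m'\A w\ge0$. Thus $w$ is positive and nondecreasing on all of $(a,y]$, and \eqref{mono} gives
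\[
\G U(y)=\G w(y)\le\A w(y)-rw(y)=-rw(y)<0. \qedhere
\]
\end{proof}

Part (A) is the ratio argument of \citet{BL} and \citet{CI}, and part (B) is the usual verification argument. The main step is (C). Its closest relative known to us is Lemma 3.8 of \citet{AM}, which derives the monotonicity of $g'/\psi'$ for continuous diffusions from that of the generator applied to $g$.

The monotonicity of $q$ can often be read off the coefficients, without computing $\psi$.

\begin{corollary}\label{models}
Assume {\rm (A1)} and {\rm (A2)}. Suppose that one of the following holds, where $\sigma_0>0$ and $\mathfrak m\{\gamma_0<0\}>0$:
\begin{enumerate}
\item[(A)] $\I=\mathbb R$, $\sigma(x)=\sigma_0$, $\gamma(x,z)=\gamma_0(z)$, and $\alpha$ is nonincreasing;
\item[(B)] $\I=(0,\infty)$, $\sigma(x)=\sigma_0x$, $\gamma(x,z)=\gamma_0(z)x$, and $\alpha(x)/x$ is nonincreasing.
\end{enumerate}
Then $g/\psi$ has a unique global maximum point $x^\ast$, the rule $\tau_{x^\ast}$ is optimal, and \eqref{rep} holds.
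\end{corollary}

\begin{proof}
In case (A), fix $u\le0$ and $x<y$. Let $X$ and $Y$ be the solutions started from $x+u$ and $y+u$ and driven by the same noise. Their difference $Y-X$ is absolutely continuous. Its derivative $\alpha(Y)-\alpha(X)$ is nonpositive whenever $Y\ge X$, so $Y-X\le y-x$ at all times. Hence $X$ reaches $x$ no later than $Y$ reaches $y$. By Lemma \ref{ito}(B),
\[
\frac{\psi(y+u)}{\psi(y)}\le\frac{\psi(x+u)}{\psi(x)} .
\]
Setting $u=\gamma_0(z)$ and integrating shows that $q$ is nondecreasing. In case (B) the same argument applies to $\ln X$, which has additive noise and a nonincreasing drift.

In both cases $q>r$, since $\psi'>0$ and $\mathfrak m\{\gamma_0<0\}>0$. Lemma \ref{exist}(B) and Theorem \ref{main}(C) now apply.
\end{proof}

When $\alpha(x)$, respectively $\alpha(x)/x$, is constant, we recover the arithmetic and geometric L\'evy models. There (A1) holds with $\psi(x)=e^{kx}$, respectively $\psi(x)=x^k$, for a suitable $k>0$. The rate $q$ is then constant, and equals the rate $\theta^\ast$ computed in Section 7 of AMR.

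Theorem \ref{main} also shows where the original argument fails. It establishes the inequality $\G\check g\le0$ for a function $\check g\le g$ that agrees with $g$ above $x_0$. But for $y>x^\ast$ outside $\N$,
\begin{equation}\label{gap}
\G U(y)=\G\check g(y)+\lambda P(U-\check g)(y),
\end{equation}
and the last term is nonnegative. Lowering the payoff below $x_0$ lowers the first term and raises the second by the same amount. Condition (i) likewise controls only the first term, with $\check g=g$.

\section{Explicit Counterexamples}

We now show that (i) and (ii) do not imply \eqref{crit}, even together. In both examples
\begin{equation}\label{data}
\I=\mathbb R,\quad g(x)=x,\quad r=1,\quad\lambda=45,\quad\sigma=4,\quad\mathfrak m(dz)=e^{-z}dz\ \text{ on }(0,\infty).
\end{equation}
Each example is a L\'evy model below the level $23$, and this fixes $x^\ast=8$. Above that level we alter the model so that waiting becomes profitable again.

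\subsection{State Dependent Drift}

\begin{theorem}\label{counter}
Assume \eqref{data}, put $\beta=44-e^{-44}$, and let
\[
\gamma(x,z)=-z,\qquad\alpha(x)=2\min\{\max\{x,23\},\beta\}-44 .
\]
Then the standing assumptions, {\rm (A1)}, {\rm (A2)}, {\rm (i)} and {\rm (ii)} all hold, and $x_\theta^\ast$ exists for every $\theta\in[r,r+\lambda]$. The unique global maximum point of $g/\psi$ is $x^\ast=8$. Nevertheless,
\[
V(8)=g(8)\qquad\text{and}\qquad V(\beta)>g(\beta).
\]
Thus \eqref{rep} fails, and the stopping region $\{V=g\}$ is disconnected.
\end{theorem}

\begin{proof}
The coefficients are Lipschitz, and $\tilde\alpha=\alpha+45$ takes values in $[47,89)$. As the drift is bounded and the volatility constant, both boundaries are natural. Also $x_0=0$ and $\N=\emptyset$.

\emph{Conditions {\rm (A2)}, {\rm (i)} and {\rm (ii)}.} The function $\A g(x)-\theta g(x)=\tilde\alpha(x)-\theta x$ is positive for $x\le0$. The functions $\rho(x)=\tilde\alpha(x)/x$, for $x>0$, and $\G g(x)=\alpha(x)-x$ are as follows:
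\[
\begin{array}{c|ccc}
 & x\le23 & 23\le x\le\beta & x\ge\beta\\ \hline
\rho(x) & 47/x & 2+1/x & (1+2\beta)/x\\
\G g(x) & 2-x & x-44 & 2\beta-44-x
\end{array}
\]
So $\rho$ decreases continuously and strictly from $\infty$ to $0$. This gives (A2), with $\hat x_{r+\lambda}=47/46$ and $\hat x_r=1+2\beta$. Since $\beta<44$, condition (i) holds with $\hat x=2$. Condition (ii) holds because the jumps are unbounded.

The proofs of Lemmas \ref{shape} and \ref{exist}(B) apply unchanged with $(\tilde\psi_\theta,\theta)$ in place of $(\psi,q)$. As $\tilde\alpha(x)-\theta x\to-\infty$ when $x\to\infty$, each $x_\theta^\ast$ exists and is unique.

\emph{Condition {\rm (A1)}.} Consider the linear system
\[
8\psi''+\tilde\alpha\psi'-46\psi+45\phi=0,\qquad\phi'=\psi-\phi .
\]
On $(-\infty,23]$ it is solved by $\psi=e^{x/8}$ and $\phi=\frac89e^{x/8}$, because $\frac18+\frac{47}8-46+40=0$. The coefficients are continuous, so this solution extends to $\mathbb R$ with $\psi\in C^2$. Integrating $(e^x\phi)'=e^x\psi$ from $-\infty$ gives $\phi=P\psi$. Hence $\G\psi=0$.

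We claim that $v=\psi'-\psi/90$ is positive everywhere. Otherwise it has a first zero $x_1>23$, and $v'(x_1)\le0$. On $(-\infty,x_1]$ the function $\psi e^{-x/90}$ is nondecreasing, so $\psi$ is positive and increasing there. By \eqref{mono}, $8\psi''+\tilde\alpha\psi'\ge\psi$ at $x_1$. Therefore
\[
8v'(x_1)\ge\Big(1-\frac{89}{90}-\frac{8}{90^2}\Big)\psi(x_1)>0,
\]
a contradiction. This proves the claim, and with it (A1).

\emph{The maximum of $h$.} On $(-\infty,23]$ the function $h(x)=xe^{-x/8}$ has its unique maximum at $8$, with value $8/e$. For $x\ge23$ the claim gives $\psi(x)\ge e^{23/8+(x-23)/90}$. Since $23/8-23/90>5/2$ and $e^{5/2}>12$,
\[
h(x)<\frac{xe^{-x/90}}{12}\le\frac{90}{12e}<\frac8e .
\]
So $x^\ast=8$ is the unique global maximum point, and $V(8)=g(8)$ by Theorem \ref{main}(A).

\emph{Failure of \eqref{crit}.} For $y>8$,
\[
P(U-g)(y)=\int_{-\infty}^8\big(8e^{x/8-1}-x\big)e^{x-y}\,dx=\Big(\frac{64}9-7\Big)e^{8-y}=\frac{e^{8-y}}9 .
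\]
By \eqref{gap} with $\check g=g$, we get $\G U(y)=\alpha(y)-y+5e^{8-y}$. In particular,
\[
\G U(\beta)=-e^{-44}+5e^{8-\beta}>0 .
\]
As $8<\beta<\hat x_r$, Theorem \ref{main}(B) gives $V(\beta)>g(\beta)$.

Finally, $g$ is majorized by a multiple of $\tilde\psi_r$ that touches it at $x_r^\ast$. Hence $V(x_r^\ast)=g(x_r^\ast)$ by \eqref{mono} and Lemma \ref{ito}(A). The touching also gives $\A g\le rg$ at $x_r^\ast$, so $x_r^\ast\ge\hat x_r>\beta$. The stopping region is therefore disconnected.
\end{proof}

This model has additive noise. It therefore also shows that the monotonicity of $\alpha$ cannot be omitted from Corollary \ref{models}(A).

\subsection{State Dependent Jumps}

The violation of \eqref{crit} in Theorem \ref{counter} is very small, because a jump from $\beta$ to below $x^\ast$ is very unlikely. With state dependent jumps it can be large. Keep \eqref{data}, put $\chi(x)=\min\{(x-23)^+,1\}$, and let
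\[
\alpha\equiv2,\qquad\gamma(x,z)=-(1-\chi(x))\,z-\chi(x)\,e^5(z-5)^+ .
\]
The coefficients are Lipschitz, with $\gamma$ regarded as a map into $L^2(\mathfrak m)$. The jumps are unbounded and have mean $-1$ at every state. Hence $\tilde\alpha\equiv47$, $\hat x_\theta=47/\theta$ and $\G g(x)=2-x$, so (A2), (i) and (ii) hold.

Again $e^{x/8}$ solves $\G\psi=0$ on $(-\infty,23]$. The operator $P$ preserves continuity and satisfies $|Pf(x)|\le\sup_{t\le x}|f(t)|$ for functions bounded near $-\infty$. So Picard iteration for $(\psi,\psi')$ extends this solution to a $C^2$ solution on $\mathbb R$. The proofs of $\psi'>\psi/90$ and $x^\ast=8$ apply without change. From the state $24$ a jump is nonzero only with probability $e^{-5}$. As $U\ge0$,
\[
\G U(24)\ge47-24-45\cdot24\,e^{-5}>15 .
\]
Since $8<24<\hat x_r=47$, we have $V(24)>g(24)$, and \eqref{rep} fails once more. Here $\G g$ is even strictly decreasing.

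\section{Conclusions}

For spectrally negative jump diffusions, the hypotheses in the arXiv version of AMR do not force the optimal rule to be of threshold type. They leave uncontrolled the option value that is regained when the process jumps from above the threshold to below it.

Under (A1) and (A2), and when $g/\psi$ attains its maximum, the representation always holds below the threshold. It holds everywhere exactly when \eqref{crit} does. A nondecreasing adjusted discount rate $q$ is sufficient for this, and is guaranteed in the models of Corollary \ref{models}. Results that rely on the original theorem outside these models should therefore be supplemented by \eqref{crit} or by (A3). Like AMR, we have assumed rather than proved that a smooth increasing solution $\psi$ exists for general coefficients.

\begin{thebibliography}{99}

\bibitem[Alvarez and Matom\"aki(2017)]{AM}
Alvarez E., L. H. R. and Matom\"aki, P. (2017). Expected supremum representation of a class of single boundary stopping problems. arXiv:1703.05094.

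\bibitem[Alvarez, Matom\"aki and Rakkolainen(2013)]{AMR}
Alvarez E., L. H. R., Matom\"aki, P. and Rakkolainen, T. A. (2013). A class of solvable optimal stopping problems of spectrally negative jump diffusions. arXiv:1302.4181. Journal version: \emph{SIAM J. Control Optim.} 52 (2014), 2224--2249.

\bibitem[Beibel and Lerche(1997)]{BL}
Beibel, M. and Lerche, H. R. (1997). A new look at optimal stopping problems related to mathematical finance. \emph{Statistica Sinica} 7, 93--108.

\bibitem[Christensen and Irle(2011)]{CI}
Christensen, S. and Irle, A. (2011). A harmonic function technique for the optimal stopping of diffusions. \emph{Stochastics} 83, 347--363.

\bibitem[Christensen, Salminen and Ta(2013)]{CST}
Christensen, S., Salminen, P. and Ta, B. Q. (2013). Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.} 123, 1138--1159.

\bibitem[Dayanik and Karatzas(2003)]{DK}
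Dayanik, S. and Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107, 173--212.

\bibitem[Dixit and Pindyck(1994)]{DP}
Dixit, A. K. and Pindyck, R. S. (1994). \emph{Investment under Uncertainty}. Princeton University Press.

\bibitem[Egami and Koike(2025)]{EK}
Egami, M. and Koike, T. (2025). A potential-theoretic approach to optimal stopping in a spectrally L\'evy model. arXiv:2506.10538.

\bibitem[Karlin and Taylor(1981)]{KT}
Karlin, S. and Taylor, H. M. (1981). \emph{A Second Course in Stochastic Processes}. Academic Press.

\bibitem[Lin and Yao(2017)]{LY}
Lin, Y.-S. and Yao, Y.-C. (2017). One-sided solutions for optimal stopping problems with logconcave reward functions. arXiv:1710.04339.

\bibitem[Long and Zhang(2017)]{LZ}
Long, M. and Zhang, H. (2017). On the optimality of threshold type strategies in single and recursive optimal stopping under L\'evy models. arXiv:1707.07797.

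\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer.

\bibitem[Salminen(1985)]{Sal}
Salminen, P. (1985). Optimal stopping of one-dimensional diffusions. \emph{Math. Nachr.} 124, 85--101.

\end{thebibliography}

\end{document}
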